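# A Square-Root Barrier for Multirate Training of Nonconvex Finite Sums

Claude

*Autonomous unpublished manuscript*

## Abstract

Multirate training saves computation by backpropagating to the early layers of a network less often than to the final ones. We determine how large this saving can be in the worst case. The task is to find an $\varepsilon$-stationary point of an average of $n$ smooth nonconvex losses with initial gap $\Delta$, from values and gradients, in high dimension and for small $\varepsilon$. Split the parameters into $r$ groups, and let $L_{ab}$ be the Lipschitz constant of each example's gradient in group $a$ with respect to group $b$. We prove that every randomized algorithm needs order

$$\frac{\Delta}{\varepsilon^2}\,\max_b\,\min\{\sqrt n\,L_{ab},\ nL_{aa},\ nL_{bb}\}$$

gradients of group $a$. This holds even when function values and all other gradients are free, provided their number does not grow with the dimension. One multirate method attains the bound for all groups at once, up to a factor $O(r^2)$. In particular, suppose the Hessians are bounded by $\mathrm{diag}(L,kL)$ on a slow and a fast group, with $1\le k\le n$. Then the best possible reduction in full backward passes is of order $\sqrt k$, although it is of order $k$ for a single loss. We also give matching bounds when the final layer is strongly convex and can be minimized exactly for free.

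## 1 Introduction

Multirate methods advance different parts of a system on different time scales. Vlaar & Leimkuhler (2022) brought them to neural network training. They update a fast group of parameters at every step, and refresh the gradient of a slow group once in $k$ steps, with a $k$ times larger stepsize. If the fast group is the final layer, only one backward pass in $k$ traverses the network. In their experiments this nearly halves the time needed for fine-tuning.

Their convergence theorem uses a single Lipschitz constant and becomes weaker as $k$ grows. It leaves open how many full backward passes a multirate method can save at a given accuracy. One might hope that each group needs only as many gradients as it would if the others were frozen. This is true for a single strongly convex function of two groups (Kovalev et al., 2022). We show that it is false for an average of $n$ nonconvex losses, and we find the correct count.

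As an illustration, suppose every example's Hessian lies between $-D$ and $D$, where $D$ equals $L$ on the slow group and $kL$ on the fast group, and $1\le k\le n$. The table gives the optimal worst-case number of single-example full backward passes. Entries are in units of $L\Delta/\varepsilon^2$, up to universal constants, for small $\varepsilon$ and high dimension.

| Setting | One loss | Average of $n$ losses |
|---|---|---|
| Every backward pass is a full one | $k$ | $k\sqrt n$ |
| Best multirate method | $1$ | $\sqrt{kn}$ |
| Fast group frozen | $1$ | $\sqrt n$ |

The slow group can indeed be updated $k$ times less often. Between its updates, however, the fast group moves and changes each example's slow gradient in a different direction. Tracking these changes takes batches that are $\sqrt k$ times larger. Our lower bound shows that extra work on the fast group cannot avoid this cost.

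Our contributions, all for worst-case stationarity in high dimension and small $\varepsilon$, are:

- (Section 3) A lower bound on the number of gradients of each of $r$ groups, for any symmetric matrix of Lipschitz constants. It covers randomized algorithms that receive any dimension-independent number of function values and other gradients for free.
- (Section 3) A variance-reduced multirate method that matches this bound for all groups simultaneously, up to a factor $O(r^2)$.
- (Section 4) The square-root barrier in the table, and the optimal number of full backward passes when a strongly convex final layer can be minimized exactly. The barrier persists when that layer is an isotropic quadratic. The cost of coupling disappears if the losses are jointly convex.

## 2 Background

We write $\theta=(\theta_1,\dots,\theta_r)$ for the parameter groups and $f=\frac1n\sum_{i=1}^n f_i$ for the training loss. The gradient with respect to $\theta_a$ is $\nabla_a$, and norms are Euclidean. A point is *$\varepsilon$-stationary* if $\|\nabla f(\theta)\|\le\varepsilon$.

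A *query* specifies an example $i$, a point $\theta$ and a set $A\subseteq\{1,\dots,r\}$. It returns the exact value $f_i(\theta)$ and the gradients $\nabla_af_i(\theta)$ for $a\in A$. We call it an *$a$-query* if $a\in A$. When the groups are consecutive layers, a forward pass has $A=\emptyset$, and a backward pass that stops at layer $j$ has $A=\{j,\dots,r\}$.

An algorithm knows the dimensions and the constants of the problem class. It chooses its queries and its output as measurable functions of a random seed and the earlier answers. We call it *admissible* for a class if two conditions hold:

1. On every instance, in every dimension, its output is $\varepsilon$-stationary with probability at least $1/2$.
2. Its total number of queries is bounded by some $Q$ that does not depend on the instance or the dimension.

The bound $Q$ may be arbitrarily large. Some such condition is needed, since otherwise finite differences would replace all gradients. Let $N_a$ be the infimum, over admissible algorithms, of the worst-case expected number of $a$-queries.

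## 3 Optimal Multirate Training

Section 3.1 describes the method. Section 3.2 states its guarantee and the matching lower bound.

### 3.1 A Variance-Reduced Multirate Approach

Let $L_{ab}$ be the Lipschitz constants of Assumption 3.1 below, and put $\bar L=\sum_aL_{aa}$. Algorithm 1 updates group $a$ at a rate proportional to $L_{aa}$, with a step of length proportional to $1/L_{aa}$. This is the coupling of rate and stepsize used by Vlaar & Leimkuhler (2022), with the random schedule of Nesterov (2012). Each group has its own recursive gradient estimator (Nguyen et al., 2017; Fang et al., 2018). Its batch size is set by how far all the groups have moved since it was last used.

> **Algorithm 1** Multirate descent with accuracy $\eta$ and $J$ iterations
>
> Set $\theta^0:=0$ and $\omega_a:=0$ for all $a$. For $t=0,\dots,J-1$:
> 1. Draw $b$ independently, with probability $L_{bb}/\bar L$.
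> 2. Set $g:=\mathrm{Estimate}_b(\theta^t,\omega_b)$, and then $\omega_b:=0$.
> 3. Obtain $\theta^{t+1}$ by subtracting $\frac{\eta}{L_{bb}}\frac{g}{\|g\|}$ from group $b$, with $0/0:=0$.
> 4. Set $\omega_a:=\omega_a+L_{ab}/L_{bb}$ for all $a$.
>
> Return a uniformly random one of $\theta^0,\dots,\theta^{J-1}$.

> **Algorithm 2** $\mathrm{Estimate}_a(\theta,\omega)$, with stored point $\theta'$, estimate $g$ and counter $M$ (initially $0$)
> 1. Set $m:=\lceil\sqrt n\,\omega\rceil$ and $M:=M+m$.
> 2. If this is the first call or $M>n$, set $g:=\nabla_af(\theta)$ and $M:=0$.
> 3. Otherwise, add to $g$ the mean of $\nabla_af_i(\theta)-\nabla_af_i(\theta')$ over $m$ independent uniform indices $i$.
> 4. Set $\theta':=\theta$ and return $g$.

### 3.2 Convergence Analysis and Lower Bound

**Assumption 3.1.** Each $f_i$ is continuously differentiable. For a symmetric nonnegative matrix $(L_{ab})$ with positive diagonal,

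$$\|\nabla_af_i(\varphi)-\nabla_af_i(\theta)\|\le L_{ab}\|\varphi_b-\theta_b\|$$

whenever $\varphi$ and $\theta$ differ only in group $b$.

**Assumption 3.2.** We have $f(0)-\inf f\le\Delta$.

Unlike Vlaar & Leimkuhler (2022), we assume smoothness of each example and do not assume bounded gradients. Define

$$\Lambda_a=\max_{1\le b\le r}\ \min\{\sqrt n\,L_{ab},\ nL_{aa},\ nL_{bb}\}. \tag{1}$$

We prove the next two theorems in Appendices A and B.

**Theorem 3.3.** *Let Assumptions 3.1 and 3.2 hold. With $\eta=\varepsilon/(10r)$ and $J=\lceil40r\bar L\Delta/\varepsilon^2\rceil$, Algorithm 1 is admissible. For every $a$, its expected number of $a$-queries is at most*

$$7n+240\,r^2\Lambda_a\Delta/\varepsilon^2 .$$

**Theorem 3.4.** *There is a universal $c>0$ with the following property. Fix a group $a$ with $c\Lambda_a\Delta/\varepsilon^2\ge n$, and any integer $Q\ge1$. There is a distribution over instances satisfying Assumptions 3.1 and 3.2, of dimension polynomial in $r$, $Q$ and $\Lambda_a\Delta/\varepsilon^2$, on which every algorithm that makes*

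- *at most $Q$ queries in total, and*
- *at most $c\Lambda_a\Delta/\varepsilon^2$ $a$-queries*

*returns an $\varepsilon$-stationary point with probability at most $1/100$. Consequently $N_a\ge0.49\,c\Lambda_a\Delta/\varepsilon^2$.*

The term $b=a$ in (1) is $\sqrt nL_{aa}$, the cost of training group $a$ alone. For $n=1$ it is the largest term, so the groups separate. For large $n$, a coupled group can raise the cost to $nL_{aa}$ even though its own gradients are free. In that regime, using the full batch at every update of group $a$ is optimal.

## 4 Limits of Multirate Transfer Learning

**Background.** In fine-tuning, the slow group $S$ is the body of the network and the fast group $F$ is its head. An $S$-query is a full backward pass. We abbreviate $L_S=L_{SS}$, $L_F=L_{FF}$ and $L_\times=L_{SF}$.

### 4.1 Complexity Analysis

The Hessian bound from the introduction gives

$$L_S=L,\qquad L_F=kL,\qquad L_\times=\sqrt k\,L. \tag{2}$$

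Conversely, (2) implies that bound with $2D$ in place of $D$, wherever the Hessian exists. Call an algorithm *single-rate* if each of its queries is a forward pass or a full backward pass.

**Corollary 4.1.** *Let Assumptions 3.1 and 3.2 hold with the constants (2), where $k\ge1$ and $cL\Delta/\varepsilon^2\ge\sqrt n$. The optimal worst-case expected number of full backward passes is*

- *$\Theta(k\sqrt n\,L\Delta/\varepsilon^2)$ among admissible single-rate algorithms;*
- *$\Theta(\sqrt{n\min\{k,n\}}\,L\Delta/\varepsilon^2)$ among all admissible algorithms.*

*The best possible saving is therefore $\Theta(\max\{\sqrt k,\,k/\sqrt n\})$.*

*Proof.* Here $\Lambda_S=\sqrt{n\min\{k,n\}}\,L$ and $\Lambda_F=k\sqrt nL$. The second count follows from Theorems 3.3 and 3.4. For a single-rate algorithm every $F$-query is a full backward pass, so Theorem 3.4 with $a=F$ gives the lower bound in the first count. Theorem 3.3 with one group and Lipschitz constant $2kL$ gives the upper bound. ∎

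**Extension to more scales.** Suppose all queries are forward or backward passes, and backpropagating through layer $j$ costs $\tau_j$. Every $a$-query with $a\le j$ traverses layer $j$. If $c\Lambda_a\Delta/\varepsilon^2\ge n$ for all $a$, the two theorems show that the optimal total cost of backpropagation is

$$\frac{\Delta}{\varepsilon^2}\sum_{j=1}^r\tau_j\max_{a\le j}\Lambda_a,$$

up to factors that depend only on $r$.

### 4.2 Exact Minimization of the Final Layer

A linear head with a convex loss and weight decay is strongly convex. Once the features are stored, it can also be trained to optimality without touching the body. We model this by two changes, which we call the *stored-feature model*:

- For every $\theta_S$, the function $f(\theta_S,\cdot)$ is $\mu$-strongly convex, where $0<\mu\le L_F$.
- Every query also returns the entire function $f_i(\theta_S,\cdot)$.

This allows infinitely many fast steps per slow step.

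**Theorem 4.2.** *Let Assumptions 3.1 and 3.2 hold in the stored-feature model, and put*

$$\Lambda_\mu=\sqrt nL_S+\min\Big\{nL_S,\ nL_F,\ \sqrt nL_\times\min\{1,\sqrt{L_S/\mu}\}\Big\}.$$

*There is a universal $c'>0$ such that $N_S=\Theta(\Lambda_\mu\Delta/\varepsilon^2)$ whenever $c'\Lambda_\mu\Delta/\varepsilon^2\ge n$. The implied constants are universal. The lower bound holds even if every $f_i(\theta_S,\cdot)$ is quadratic, with Hessian equal to one known multiple of the identity.*

For $\mu\le L_S$ we have $\Lambda_S\le\Lambda_\mu\le2\Lambda_S$, so strong convexity and exact minimization together gain only a constant. For $\mu>L_S$ the count is of order

$$\min\{n,\sqrt{n(1+\kappa)}\}\,\frac{L_S\Delta}{\varepsilon^2},\qquad \kappa=\frac{L_\times^2}{\mu L_S}.$$

The dependence on $L_\times$ requires nonconvexity.

**Proposition 4.3.** *Let Assumptions 3.1 and 3.2 hold in the stored-feature model, and let every $f_i$ be jointly convex. Then $N_S\le n+240\sqrt nL_S\Delta/\varepsilon^2$, whatever the value of $L_\times$.*

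## 5 Related Work

For one group, SPIDER (Fang et al., 2018) and PAGE (Li et al., 2021) use $O(n+\sqrt nL\Delta/\varepsilon^2)$ gradients. Matching lower bounds were first proved under mean-squared smoothness (Fang et al., 2018; Zhou & Gu, 2019). Peng et al. (2026) proved the matching bound for individually smooth losses and arbitrary randomized algorithms. Theirs is the closest lower bound to ours. It has one group and charges for every query. The case $r=1$ of Theorem 3.4 gives the same rate for small $\varepsilon$ with function values free. The terms $b\ne a$ in (1) can be $\sqrt n$ times larger and are, to our knowledge, new.

Kovalev et al. (2022) separate the gradient counts of two groups for a single strongly convex function. Nguyen et al. (2026) give cost-weighted bounds for multiblock convex–concave problems. For nonconvex finite sums, Cai et al. (2023) analyze a cyclic variance-reduced method that visits all groups equally often. Gruntkowska et al. (2025) optimize the layer frequencies of their method under a backpropagation cost model. These two nonconvex results are guarantees for particular methods. Exact minimization of the last layer is used by Newman et al. (2020) and Galashov et al. (2025), and Theorem 4.2 bounds what that operation can achieve in our model.

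Our construction uses several known devices. Gated chains, random hidden directions, radial truncation and comparison with a truncated oracle come from Woodworth & Srebro (2016), Carmon et al. (2020) and Arjevani et al. (2023). They are also used by Peng et al. (2026). In minimax lower bounds, Wu et al. (2026) use randomly rotated per-example linear maps with orthogonal images, whose average is a scaled isometry. Song & Xu (2026) use a quadratic penalty to rescale one group against another. We place such maps between the slow and the fast group and keep every nonlinearity in the slow group. Free queries then see only the transposes of the maps, which do not reveal the directions needed for progress.

## 6 Discussion and Future Work

**Scope.** The results concern worst-case stationarity from values and gradients. They make no claim about test accuracy, and the hard instances are not standard architectures. Their fast group is a small fraction of the parameters, but its dimension grows with $Q$. A head of fixed dimension may be easier.

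**Bounded gradients.** Our instances have unbounded gradients. With a gradient bound, SGD has a guarantee independent of $n$, which is better than (1) for very large $n$. We do not determine the per-group counts for that class.

**Many groups.** The constant in the lower bound is universal, while the upper bound loses $r^2$. We have not determined the correct dependence on $r$.

## 7 Conclusion

For a fixed number of groups, small $\varepsilon$ and high dimension, formula (1) gives the optimal number of gradients of every group of a smooth nonconvex finite sum. Matching update rates to stepsizes, as in multirate training, attains it once batch sizes account for the coupling. Under (2) with $k\le n$, that coupling limits the saving in full backward passes to order $\sqrt k$.

## A Convergence Analysis

We first bound the error and the cost of the estimator.

**Lemma A.1.** *Consider a sequence of calls to $\mathrm{Estimate}_a$ at adaptively chosen points. Suppose that in every call after the first, $\omega\ge1$ is nonrandom and*

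$$\frac1n\sum_i\|\nabla_af_i(\theta)-\nabla_af_i(\theta')\|^2\le\eta^2\omega^2 .$$

*Then $\mathbb E\|g-\nabla_af(\theta)\|^2\le\eta^2$ after every call. The number of $a$-queries is at most $n+6\sum\min\{n,\sqrt n\,\omega\}$, where the sum is over the calls after the first.*

*Proof.* The batch sizes and the times of the exact evaluations are nonrandom. An exact evaluation has error zero. A sampling call adds to the error a conditionally centered term, whose second moment is at most $\eta^2\omega^2/m\le\eta^2m/n$. The sampled batches since the last exact evaluation have total size at most $n$. This proves the error bound.

A sampling call has $m\le n$ and costs $2m$. An exact evaluation after the first costs $n$. It occurs only when the values of $m$ since the previous one, including the current value, sum to more than $n$. The corresponding values of $\min\{n,m\}$ then sum to at least $n$. Hence the total cost is at most $n+3\sum\min\{n,m\}$. Finally, $m\le2\sqrt n\,\omega$. ∎

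Next, let $\theta^+$ be obtained by subtracting $(\eta/L_{bb})\,g/\|g\|$ from group $b$ of $\theta$. For any vector $v$ we have $\langle v,g/\|g\|\rangle\ge\|v\|-2\|g-v\|$. Smoothness in group $b$ therefore gives

$$f(\theta)-f(\theta^+)\ge\frac{\eta}{L_{bb}}\Big(\|\nabla_bf(\theta)\|-2\|g-\nabla_bf(\theta)\|-\frac\eta2\Big). \tag{3}$$

*Proof of Theorem 3.3.* Condition on the sequence of selected groups, so that all weights $\omega_a$ are nonrandom. A step in group $b$ changes each $\nabla_af_i$ by at most $\eta L_{ab}/L_{bb}$. The step that follows a call to $\mathrm{Estimate}_a$ adds $1$ to $\omega_a$. Thus Lemma A.1 applies, and every estimate has conditional expected error at most $\eta$.

Now remove the conditioning. The group selected at time $t$ is independent of $\theta^t$. Taking expectations in (3) and summing gives

$$\Delta\ge\frac{\eta}{\bar L}\sum_{t=0}^{J-1}\Big(\mathbb E\sum_b\|\nabla_bf(\theta^t)\|-\frac52r\eta\Big).$$

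The output $\hat\theta$ therefore satisfies

$$\mathbb E\|\nabla f(\hat\theta)\|\le\frac{\bar L\Delta}{\eta J}+\frac52r\eta\le\frac\varepsilon2 .$$

By Markov's inequality it is $\varepsilon$-stationary with probability at least $1/2$. There are at most $2nJ$ queries, so the algorithm is admissible.

Let $J_b$ be the number of steps in group $b$, so that $\mathbb EJ_b=JL_{bb}/\bar L$. The map $\omega\mapsto\min\{n,\sqrt n\,\omega\}$ is subadditive. By Lemma A.1, the number of $a$-queries is at most

$$n+6\min\Big\{nJ_a,\ \sum_bJ_b\min\{n,\sqrt nL_{ab}/L_{bb}\}\Big\}.$$

Its expectation is at most

$$n+\frac{6J}{\bar L}\min\Big\{nL_{aa},\ \sum_b\min\{nL_{bb},\sqrt nL_{ab}\}\Big\}.$$

The outer minimum is at most $r\Lambda_a$ and at most $n\bar L$. Since $J/\bar L\le40r\Delta/\varepsilon^2+1/\bar L$, the claimed bound follows. ∎

*Proof of the upper bound in Theorem 4.2.* For $\mu\le L_S$, use Theorem 3.3. For $\mu>L_S$, set

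$$\eta=\frac{\varepsilon}{10},\qquad J=\Big\lceil\frac{40L_S\Delta}{\varepsilon^2}\Big\rceil,\qquad h_F=\eta\sqrt{\frac{20}{\mu L_S}} .$$

Start at $0$, and repeat the following for $t=0,\dots,J-1$:

1. Find the minimizer of $f(\theta_S,\cdot)$ using $n$ forward passes. If it is within distance $h_F$, move the head to it and put $I_t=0$. Otherwise move the head a distance $h_F$ towards it and put $I_t=1$. Call the resulting point $\theta^t$.
2. Set $g:=\mathrm{Estimate}_S(\theta^t,1+\sqrt{20\kappa})$ and subtract $(\eta/L_S)\,g/\|g\|$ from $\theta_S$.

Between calls, each $\nabla_Sf_i$ changes by at most $\eta+L_\times h_F=\eta(1+\sqrt{20\kappa})$. Thus Lemma A.1 applies.

Along a ray from the head's minimizer, $f$ has derivative at least $\mu s$ at distance $s$. Step 1 therefore lowers $f$ by at least $I_t\mu h_F^2/2=I_t\eta\varepsilon/L_S$. Adding (3) and summing gives

$$\frac1J\sum_t\mathbb E\big[\varepsilon I_t+\|\nabla_Sf(\theta^t)\|\big]\le\frac{L_S\Delta}{\eta J}+\frac52\eta\le\frac\varepsilon2 .$$

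For uniformly random $t$, the bracket is less than $\varepsilon$ with probability at least $1/2$. In that case $I_t=0$, so $\nabla_Ff(\theta^t)=0$ and $\theta^t$ is $\varepsilon$-stationary.

There are at most $3nJ$ queries in total. The number of $S$-queries is at most

$$n+240\min\{n,\sqrt n(1+\sqrt{20\kappa})\}\,L_S\Delta/\varepsilon^2 .$$

Since $L_F\ge\mu>L_S$, this is $O(n+\Lambda_\mu\Delta/\varepsilon^2)$. The hypothesis on $\varepsilon$ absorbs the term $n$. ∎

*Proof of Proposition 4.3.* Use the same method with $h_F=\infty$ and $\omega=1$. Only the hypothesis of Lemma A.1 needs checking. We use a groupwise form of a standard variance bound (Allen-Zhu, 2018).

Let $\theta'$ and $\theta$ be consecutive points $\theta^{t-1}$ and $\theta^t$. The convex function $f_i-\langle\nabla f_i(\theta'),\cdot\rangle$ is minimized at $\theta'$. Compare its minimum with its value after a slow gradient step of stepsize $1/L_S$ from $\theta$. This gives

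$$\|\nabla_Sf_i(\theta)-\nabla_Sf_i(\theta')\|^2\le2L_S\big(f_i(\theta)-f_i(\theta')-\langle\nabla f_i(\theta'),\theta-\theta'\rangle\big).$$

Both heads are optimal, so $\nabla_Ff(\theta')=0$ and $f(\theta)\le f(\theta_S,\theta_F')$. By smoothness in the slow group, the average of the right side over $i$ is at most $L_S^2\|\theta_S-\theta_S'\|^2\le\eta^2$. ∎

## B Lower Bounds

### B.1 The Construction

Fix integers $T\ge1$ and $d_2\ge d_1\ge1$, and a real number $\beta\ge1$. The slow variable is $w=(x,z)$ and the fast variable is $y$, with components

$$x_{ij}\in\mathbb R^{d_2},\qquad z_j,\,y_j\in\mathbb R^{d_1}\qquad(1\le i\le n,\ 1\le j\le T).$$

Independently draw uniform unit vectors $v_j\in\mathbb R^{d_1}$ and uniform $d_2\times d_1$ matrices $B_{ij}$ with orthonormal columns. Put $u_{ij}=B_{ij}v_j$.

Let $\sigma(s)$ equal $0$ for $s\le0$, $3s^2-2s^3$ on $[0,1]$, and $1$ for $s\ge1$. Then $0\le\sigma'\le3/2$, and $\sigma'$ is $6$-Lipschitz. Define

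$$\xi_{ij}=\sqrt n\,\langle u_{ij},x_{ij}\rangle,\qquad \pi_j=\frac1n\sum_i\sigma(\xi_{ij}-1),\qquad \gamma_j=\sigma(4\pi_j-2),\qquad\gamma_0=1 .$$

The gate $\gamma_j$ and its gradient vanish if at most $n/2$ indices $i$ have $\xi_{ij}>1$. The gate equals $1$ if at least $3n/4$ indices have $\xi_{ij}\ge2$.

Let $q(s)=120\,\sigma((s+4)/12)$. Then $0\le q\le120$ and $0\le q'\le15$. Also $q'$ is $5$-Lipschitz, and $q'\ge11$ on $[-1,5]$. Set

$$G(w)=\sum_{j=1}^T\gamma_{j-1}\,q(\langle v_j,z_j\rangle).$$

Differentiation shows that $\nabla\pi_j$ has norm at most $3/2$ and is $6$-Lipschitz. Hence $\nabla\gamma_j$ has norm at most $9$ and is $252$-Lipschitz. The summands of $G$ depend on disjoint sets of variables. So for a universal $C_0\ge1$, the gradient $\nabla G$ has norm at most $C_0\sqrt T$ and is $C_0$-Lipschitz.

Fix a smooth $\chi:[0,\infty)\to[0,1]$ that equals $1$ on $[0,1]$ and $0$ on $[4,\infty)$. Let $\rho(w)=\chi(\|w\|^2/R^2)\,w$. This map is the identity on the ball of radius $R$, and $\|\rho\|\le2R$ everywhere. For a universal $C_1\ge1$ and every $R>0$, its Jacobian has norm at most $C_1$ and is $(C_1/R)$-Lipschitz. Choose

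$$\Gamma=C_0C_1\sqrt T+1,\qquad R=5\Gamma,\qquad\hat G=G\circ\rho .$$

Then $\|\nabla\hat G\|\le\Gamma-1$. Also $\nabla\hat G$ has Lipschitz constant at most $C_0C_1^2+C_0C_1\sqrt T/R\le C_0C_1^2+1$.

The unscaled losses are

$$\Phi_i(w,y)=\frac\beta2\|y-z\|^2-\sqrt n\sum_j\langle B_{ij}y_j,x_{ij}\rangle+\|w\|^2-\hat G(w). \tag{4}$$

In their average $\Phi$, the bilinear term becomes $-\langle Wy,x\rangle$. Here $(Wy)_{ij}=B_{ij}y_j/\sqrt n$, so $W$ is an isometry.

An open gate $\gamma_{j-1}$ pushes $z_j$ along $v_j$, and $y_j$ follows. Example $i$ then pushes $x_{ij}$ along $u_{ij}$. The next gate opens only after most of these $n$ directions have been found.

**Lemma B.1.** *Put $C=C_0C_1^2+3$. Each $\Phi_i$ satisfies Assumption 3.1 with*

$$L_{ww}=\beta+C,\qquad L_{yy}=\beta,\qquad L_{wy}=\beta+\sqrt n,$$

*and is quadratic in $y$ with Hessian $\beta I$. Moreover, $\Phi(0)-\inf\Phi\le120T$.*

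*Proof.* The first claims follow from (4) and the bound on the Lipschitz constant of $\nabla\hat G$. For the last,

$$\langle Wy,x\rangle\le\|y-z\|\|x\|+\|z\|\|x\|\le\tfrac12\|y-z\|^2+\|x\|^2+\tfrac12\|z\|^2 .$$

Thus $\Phi\ge-\hat G\ge-120T$, while $\Phi(0)\le0$. ∎

### B.2 Stationary Points

**Lemma B.2.** *If $\|\nabla\Phi(w,y)\|\le1/9$, then $\rho(w)=w$ and $\gamma_T(w)=1$.*

*Proof.* Put $\zeta=1/9$. The three gradients are

$$\nabla_y\Phi=\beta(y-z)-W^\top x,\qquad\nabla_z\Phi=-\beta(y-z)+2z-\nabla_z\hat G,\qquad\nabla_x\Phi=2x-Wy-\nabla_x\hat G .$$

The sum of the first two gives $2\|z\|\le\|x\|+\Gamma$. The first then gives

$$\|y\|\le\|z\|+\|x\|+\zeta\le\tfrac32\|x\|+\Gamma,$$

and the third gives $2\|x\|\le\|y\|+\Gamma$. Hence $\|x\|\le4\Gamma$ and $\|z\|\le\frac52\Gamma$. It follows that $\|w\|<R$, so $\rho$ is the identity near $w$.

We now show that $\gamma_{j-1}=1$ implies $\gamma_j=1$. Write

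$$s=\langle v_j,z_j\rangle,\qquad p=\langle v_j,y_j\rangle,\qquad\bar\xi=\frac1n\sum_i\xi_{ij},\qquad e_i=\langle u_{ij},\nabla_{x_{ij}}\Phi\rangle .$$

The components of $\nabla_{y_j}\Phi$ and $\nabla_{z_j}\Phi$ along $v_j$ are $\beta(p-s)-\bar\xi$ and $-\beta(p-s)+2s-q'(s)$. Both have absolute value at most $\zeta$. Therefore

$$p\ge s+\bar\xi/\beta-\zeta,\qquad 2s\ge\bar\xi+q'(s)-2\zeta. \tag{5}$$

The derivative of $G$ along $u_{ij}$ is nonnegative, so

$$2\xi_{ij}\ge p+\sqrt n\,e_i. \tag{6}$$

Average (6) over $i$, and use $\sum_ie_i^2\le\zeta^2$, then (5) and $q'\ge0$:

$$2\bar\xi\ge p-\zeta\ge(1/2+1/\beta)\,\bar\xi-3\zeta .$$

Since $3/2-1/\beta\ge1/2$, this gives $\bar\xi\ge-6\zeta$. Substituting in (5), we obtain $2s\ge q'(s)-8\zeta$ and $p\ge s-7\zeta$.

In particular $s\ge-4/9$. If $s\le5$, then $q'(s)\ge11$ and so $2s>10$, a contradiction. Thus $s>5$.

At least $3n/4$ indices satisfy $\sqrt n|e_i|\le2\zeta$. For these, (6) gives $2\xi_{ij}\ge s-9\zeta>4$. Hence $\gamma_j=1$. Induction from $\gamma_0=1$ completes the proof. ∎

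### B.3 What the Queries Reveal

Values and fast gradients involve the bilinear term only through the products $B_{ij}^\top x_{ij}$. The next lemma shows that such products do not help to find $B_{ij}v_j$, even when $v_j$ is known. We write $P_Y$ for the orthogonal projection onto $Y$.

**Lemma B.3.** *Let $B$ be a uniform $d_2\times d_1$ matrix with orthonormal columns. Let $d_2>2Q$ and $0<\delta\le1/2$. A deterministic adaptive procedure runs for at most $Q$ rounds. In round $t$ it chooses $x^t$ and receives $B^\top x^t$. It may then choose $y^t$ and receive $By^t$. Let $Y_t$ be the span of the vectors $y^s$ chosen in rounds $s<t$.*

*With probability at least $1-Qd_1/((d_2-2Q)\delta^2)$, the following holds for every round $t$ and every unit vector $v$:*

$$\|P_{Y_t}v\|\le\delta\quad\Longrightarrow\quad|\langle Bv,x^t\rangle|\le2\delta\|x^t\| .$$

*Proof.* At any moment, let $K$ be the span of the vectors $x^s$ and $By^s$ seen so far. Let $H$ be the group of orthogonal maps of $\mathbb R^{d_2}$ that fix $K$ pointwise. We claim that the conditional law of $B$ is invariant under left multiplication by $H$. This is true at the start, and both kinds of answer preserve it:

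- Adding $x^t$ to $K$ shrinks $H$. The answer $B^\top x^t$ is unchanged by the smaller group, so conditioning on it preserves invariance under that group.
- For an answer $By^t$, represent $B$ as $OB'$, where $B'$ has the current conditional law and $O$ is independent and uniform on $H$. Given $B'$ and $OB'y^t=u$, the map $O$ is uniform on the coset $\{O\in H:OB'y^t=u\}$. That law is invariant under left multiplication by the stabilizer of $u$ in $H$, which is the new group.

Let $K_t$ be the space $K$ before round $t$, so that $\dim K_t\le2Q$. Let $e^t$ be the normalized component of $x^t$ orthogonal to $K_t$, or $0$ if that component vanishes. The nonzero $e^t$ are orthonormal.

By invariance, the conditional mean of $\|B^\top e\|^2$ is the same for all unit vectors $e\perp K_t$. Its sum over an orthonormal basis of $K_t^\perp$ is at most $\operatorname{tr}(BB^\top)=d_1$. Hence

$$\mathbb E\sum_t\|B^\top e^t\|^2\le\frac{Qd_1}{d_2-2Q}.$$

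By Markov's inequality, the sum is at most $\delta^2$ with the stated probability. On that event, $\|B^\top e\|\le\delta\|e\|$ for every $e$ in the span of the $e^t$.

By induction on $t$, we can write $x^t=By+e$ with $y\in Y_t$ and $e\in\operatorname{span}(e^1,\dots,e^t)$. Then

$$\|x^t\|^2\ge\|y\|^2+\|e\|^2-2\delta\|y\|\|e\|\ge\tfrac14(\|y\|+\|e\|)^2 .$$

If $\|P_{Y_t}v\|\le\delta$, it follows that

$$|\langle Bv,x^t\rangle|\le|\langle v,y\rangle|+\|B^\top e\|\le\delta(\|y\|+\|e\|)\le2\delta\|x^t\|.\qquad∎$$

For the losses (4), call a query *free* if it returns $\Phi_i$ and $\nabla_y\Phi_i$. Call it *paid* if it also returns $\nabla_w\Phi_i$.

**Lemma B.4.** *For every $Q$ there are $d_1$ and $d_2$, polynomial in $n$, $T$ and $Q$, with the following property. Any algorithm that makes at most $Q$ queries, at most $nT/2$ of them paid, outputs a point with $\|\nabla\Phi\|\le1/9$ with probability at most $1/100$.*

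*Proof.* By fixing the seed, we may assume that the algorithm is deterministic. We enforce its budgets on every sequence of answers. Treat its output as a final free query, and increase $Q$ by one. Choose

$$\delta=\frac1{4R\sqrt n},\qquad d_1=\lceil200nTQ/\delta^2\rceil,\qquad d_2=2Q+d_1^2 .$$

*A truncated run.* Divide the queries into stages $1,2,\dots$, where a stage ends with its $(\lfloor n/2\rfloor+1)$-th paid query. The budget does not allow stage $T$ to end, so every query lies in a stage $j\le T$.

In the *truncated run*, we answer the queries of stage $j$ with $G$ replaced by its first $j$ summands. These involve only $v_1,\dots,v_j$ and the vectors $u_{il}$ with $l<j$.

Fix $i$ and $l$. Call a query of the truncated run *$(i,l)$-early* if its stage is at most $l$ and no earlier query of stage $l$ was a paid query to example $i$. These queries form an initial segment of the run. We claim that, except with probability $1/(100nT)$, they all satisfy

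$$|\langle u_{il},x_{il}\rangle|\le2\delta\|x_{il}\|. \tag{7}$$

*Proof of the claim.* Let $Y$ be the span of the components $y_l$ of all queries in stages before $l$. The answers in those stages do not involve $v_l$, so $Y$ is independent of $v_l$. Thus $\mathbb E\|P_Yv_l\|^2\le Q/d_1$. By Markov's inequality, $\|P_Yv_l\|\le\delta$ except with probability $1/(200nT)$.

Next condition on all the random data except $B_{il}$. In stages up to $l$, the answers depend on $B_{il}$ only through $B_{il}^\top x_{il}$ and, for paid queries to example $i$, through $B_{il}y_l$. The $(i,l)$-early queries are therefore generated by a procedure as in Lemma B.3.

Any paid query to example $i$ that precedes an $(i,l)$-early query lies in a stage before $l$. Hence $Y_t\subseteq Y$ in every round of this procedure. The conclusion of Lemma B.3 fails with probability at most $Q/(d_1\delta^2)\le1/(200nT)$. Together the two bounds prove the claim.

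*Comparison with the true run.* With probability at least $99/100$, the claim holds for all $nT$ pairs $(i,l)$. The point $\rho(w)$ is a scalar multiple of $w$ with norm at most $2R$. So (7) gives, for every $(i,l)$-early query,

$$\xi_{il}(\rho(w))\le\sqrt n\cdot2\delta\cdot2R=1 .$$

A query of stage $j$ is $(i,l)$-early for all $i$ when $l>j$. It is $(i,j)$-early for all but at most $n/2$ indices $i$. Hence $\gamma_l$ and its gradient vanish at $\rho(w)$ for every $l\ge j$.

The omitted summands of $G$ thus contribute nothing to any answer. By induction on the queries, the true run coincides with the truncated run. Its output has $\gamma_T(\rho(w))=0$, and Lemma B.2 gives $\|\nabla\Phi\|>1/9$ there. ∎

### B.4 Rescaling

For $\ell>0$ and $0<\alpha\le1$, set

$$\lambda=\frac{9\varepsilon}{\ell},\qquad T=\Big\lfloor\frac{\ell\Delta}{10^4\varepsilon^2}\Big\rfloor .$$

We use two instances.

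**Coupled instance.** For two groups $a\ne b$, let

$$f_i(\theta)=\ell\lambda^2\,\Phi_i\big(\theta_a/\lambda,\ \theta_b/(\alpha\lambda)\big).$$

By Lemma B.1, Assumption 3.1 holds provided that

$$\ell(\beta+C)\le L_{aa},\qquad\ell\beta/\alpha^2\le L_{bb},\qquad\ell(\beta+\sqrt n)/\alpha\le L_{ab}. \tag{8}$$

**One-group instance.** Take $\beta=1$, place both $w$ and $y$ in group $a$, and let $f_i(\theta)=\ell\lambda^2\Phi_i(\theta_a/\lambda)$. By Lemma B.1, $\nabla\Phi_i$ has Lipschitz constant at most $2+C+\sqrt n\le(C+3)\sqrt n$. Assumption 3.1 therefore holds with

$$\ell=\frac{L_{aa}}{(C+3)\sqrt n}. \tag{9}$$

In both instances the initial gap is at most $120T\ell\lambda^2=9720\,T\varepsilon^2/\ell\le\Delta$. Also $\|\nabla f\|\ge9\varepsilon\|\nabla\Phi\|$ at corresponding points. Each $a$-query is simulated by one paid query, and each other query by one free query. So for $T\ge1$, Lemma B.4 shows that $nT/2$ $a$-queries give success probability at most $1/100$.

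We record this in a convenient form. Suppose $n\ell\ge c_1\Lambda$, and put $c=c_1/(4\cdot10^4)$. Then

$$c\Lambda\Delta/\varepsilon^2\ge n\quad\Longrightarrow\quad T\ge1\ \text{ and }\ nT/2\ge c\Lambda\Delta/\varepsilon^2. \tag{10}$$

Indeed, the number inside the floor is at least $4c\Lambda\Delta/(n\varepsilon^2)\ge4$, and rounding loses at most a factor $2$.

*Proof of Theorem 3.4.* Let $b$ attain the maximum in (1). If $b=a$, use the one-group instance with (9). Otherwise use the coupled instance with $\alpha=\beta=1$ and

$$\ell=\min\Big\{\frac{L_{aa}}{1+C},\ L_{bb},\ \frac{L_{ab}}{2\sqrt n}\Big\},$$

which satisfies (8). In either case $\Lambda_a/(C+3)\le n\ell\le\Lambda_a$. Lemma B.4 and (10) give the first statement, including the bound on the dimension.

Now take an admissible algorithm with total budget $Q$, and halt it just before it would exceed $c\Lambda_a\Delta/\varepsilon^2$ $a$-queries. The halted algorithm succeeds with probability at most $0.01$, while the original succeeds with probability at least $0.5$. The original thus exceeds that budget with probability at least $0.49$. This gives the bound on $N_a$. ∎

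*Proof of the lower bound in Theorem 4.2.* Take $a=S$ and $b=F$, and add $\frac\mu2\|\theta_F\|^2$ to the one-group instance. In both instances $f_i(\theta_S,\cdot)$ is then quadratic, with Hessian a known multiple of the identity. One value and one fast gradient determine it, so the simulation above also covers the stored-feature model.

Put $\alpha^2=\min\{1,L_S/(2\mu)\}$ and $\Lambda'=\min\{nL_S,nL_F,\sqrt n\,\alpha L_\times\}$. Then $\Lambda_\mu\le\sqrt nL_S+\sqrt2\Lambda'$.

If $\Lambda'\le\sqrt nL_S$, the one-group instance has $n\ell\ge\Lambda_\mu/(3(C+3))$.

Otherwise $\Lambda_\mu\le3\Lambda'$. Also $\alpha L_\times>L_S\ge2\mu\alpha^2$, so $\mu\alpha\le L_\times/2$. Use the coupled instance with

$$\ell=\min\Big\{\frac{L_S}{2C},\ L_F,\ \frac{\alpha L_\times}{2\sqrt n}\Big\},\qquad\beta=\max\{1,\mu\alpha^2/\ell\}.$$

We check (8) and strong convexity:

- We have $\ell\beta=\max\{\ell,\mu\alpha^2\}\le L_S/2$ and $\ell C\le L_S/2$.
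- The curvature of the head is $\ell\beta/\alpha^2=\max\{\ell/\alpha^2,\mu\}\ge\mu$. If $\alpha=1$, it is at most $L_F$. If $\alpha<1$, then $\ell/\alpha^2=2\mu\ell/L_S\le\mu$, so it equals $\mu\le L_F$.
- We have $\ell\sqrt n/\alpha\le L_\times/2$ and $\ell\beta/\alpha=\max\{\ell/\alpha,\mu\alpha\}\le L_\times/2$.

Here $n\ell\ge\Lambda'/(2C)\ge\Lambda_\mu/(6C)$.

In both cases (10) applies with $\Lambda=\Lambda_\mu$ and a universal constant $c'$. The halting argument from the previous proof gives $N_S\ge0.49\,c'\Lambda_\mu\Delta/\varepsilon^2$. ∎
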